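\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{The Extreme Eigenvalues of General Similarity Matrices\\ and the Threshold of the Spectral Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the matrix $K_{ij}=k(X_i,X_j)\indic_{i\ne j}$ formed from i.i.d.\ data on an arbitrary probability space and an arbitrary symmetric kernel, both depending on $n$. Existing norm bounds at this level of generality lose logarithmic factors. We determine the extreme eigenvalues of $K$ to first order. They are given by a variational formula in the integral operator of $k$, provided that the entries and the submatrices on $\log n$ points are negligible and that distinct rows are nearly orthogonal. No smoothness, symmetry or independence of coordinates is needed, and the matrix may be sparse. We deduce the threshold at which spectral clustering with such a kernel separates a signal from the noise, and the limiting overlap of its eigenvectors. For high-dimensional bipartite graphs, we obtain the sharp constant in Braun's concentration inequality and correct its range of validity. The main step shows that an eigenvalue beyond the predicted edge must be caused by $O(\log n)$ data points.
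\end{abstract}

\section{Introduction}
Spectral clustering compares objects in pairs and reads the clusters from the leading eigenvectors of the resulting similarity matrix. Its success depends on where the spectrum of the noise ends. This is hard to determine, because the $n^2$ entries are functions of only $n$ independent variables. The theory of matrices with independent entries does not apply, and generic matrix inequalities lose logarithmic factors.

Braun \cite{braun} met this difficulty for the hollowed Gram matrix of a high-dimensional bipartite graph. That paper adapts the argument of Feige and Ofek \cite{fo} to remove a factor $\sqrt{\log n}$, builds an eigenvector analysis on the resulting bound, and suggests that the analysis should extend to general Gram and kernel matrices. Any such extension has to start from the size of the noise for a general kernel.

We determine this size to first order. Let $\nu$ be the law of the data, let $T$ be the integral operator of $k$ on $L^2(n\nu)$, and put $k_x=k(x,\cdot)$. Unless a small set of data points creates an outlier, the largest eigenvalue is
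\[
\inf_{w\succ T}\ \sup_x\ \big\{w(x)+\langle k_x,(w-T)^{-1}k_x\rangle\big\},
\]
where $w$ ranges over functions on the data space and the supremum ignores points too rare to be sampled.

\subsection{Main contributions}
\begin{itemize}
\item We bound the largest eigenvalue by this formula plus a multiple of the norm of the submatrices on $\log n$ points (Theorem \ref{thm:upper}). There is no logarithmic loss, even at logarithmic degree.
\item We prove the matching lower bound (Theorem \ref{thm:lower}). Together, the two bounds give the law of the largest eigenvalue to first order, including cases where it does not concentrate.
\item We compute the resolvent beyond the edge (Theorem \ref{thm:res}). This gives the outliers and the eigenvector overlaps of spectral clustering with a general kernel (Corollary \ref{cor:spec}).
\item For the Bipartite Stochastic Block Model (BiSBM), we obtain the sharp concentration constant and the exact threshold of the spectral method (Corollary \ref{cor:bip}).
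\end{itemize}
Our eigenvector results concern overlaps. We do not prove entrywise bounds.

\subsection{Related work}
\paragraph{Kernel matrices and bipartite graphs.}
For a fixed kernel, the spectrum converges to that of the integral operator \cite{kg}. In high dimension, limiting spectral laws are known for inner-product kernels \cite{ek,cs,dlmy} and for sparse spherical geometric graphs \cite{cz}. Exact edges or outliers are known for inner-product kernels of data with independent coordinates \cite{fm,knh}, for smooth kernels of Gaussian mixtures \cite{cb}, and for linear kernels under tail conditions on all projections \cite{ct}. For general kernels, decoupling and the matrix Khintchine inequality give bounds with logarithmic losses \cite{krm,mm}. A factor $\sqrt{\log n}$ also appears in the bound of \cite{fz} for geometric graphs. The correlation kernel $G$ used below appears in \cite{krm}. Hollowed Gram matrices of bipartite graphs are studied in \cite{fp,nst,bt,braun}.

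\paragraph{Sharp matrix concentration.}
Our formula is an analogue of Lehner's formula \cite{lehner}, which governs Gaussian matrices and sums of independent matrices \cite{bbvh,bvh}. A general kernel matrix is not such a sum. We split $K$ into parts that raise, lower and preserve the degree, and complete a square as in the proof of Lehner's upper bound. Operators on Fock spaces are used for matrix concentration in \cite{fock}. Freezing variables until a measure becomes spread comes from work on sunflowers and global hypercontractivity \cite{alwz,kllm}. Using squared Fourier coefficients to certify that a family of sets is rare follows Li \cite{li}. The lower bound uses the standard Schur complement method, and the passage from resolvents to outliers follows \cite{bgn}.

\subsection{Notations}
All objects may depend on $n$, and limits are as $n\to\infty$. We write w.h.p.\ for ``with probability $1-o(1)$'' and put $\ell=\lceil\log n\rceil$. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\dots$. The matrix $\calH(M)$ is $M$ with its diagonal set to zero, and $M_{SS}$ is a principal submatrix. Euclidean norms are written $|\cdot|$, and operator and $L^2$ norms are written $\|\cdot\|$. A bounded function is identified with its multiplication operator. The pairing $\langle\cdot,\cdot\rangle$ is extended bilinearly to complex functions. For a function $\phi$ on the data space, $\vec\phi=(\phi(X_i))_{i\le n}$. Constants $c,C$ may change from line to line.

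\section{Model and algorithm description}
\subsection{The kernel model}
Let $X_1,X_2,\dots$ be i.i.d.\ with law $\nu$ on a measurable space $\Omega$, and let $k:\Omega^2\to\R$ be symmetric and measurable. Put $K=\calH\big((k(X_i,X_j))_{i,j\le n}\big)$. We work in $L^2(\mu)$ with $\mu=n\nu$, so that $\E|\vec\phi|^2=\|\phi\|^2$. Define
\[
k_x=k(x,\cdot),\qquad (T\phi)(x)=\langle k_x,\phi\rangle,\qquad G(x,y)=\langle k_x,k_y\rangle,\qquad b=\sup|k|.
\]
Thus $G$ is the population version of the inner product of two rows of $K$.

\begin{assumption}[Normalization]\label{a:norm}
$\sup_x\|k_x\|\le1$, $\|T\|\le 1$ and $b\le1$.
\end{assumption}
\begin{assumption}[Rows are nearly orthogonal]\label{a:orth}
For some fixed $c_0>0$, $\prob(|G(X_1,X_2)|>\ell^{-3})\le n^{-2-c_0}$.
\end{assumption}

Both assumptions are in force throughout. To measure local structure, let $\tilde K$ be the same matrix formed from the slightly larger sample $X_1,\dots,X_N$, where $N=n\ell^4$, and set
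\[
\Lambda=\operatorname{median}\Big(\max_{S\subset[N],\,|S|\le\ell}\|\tilde K_{SS}\|\Big).
\]
We always have $\Lambda\le b\ell$. So if $b=o(1/\log n)$, all the conditions on $b$ and $\Lambda$ below hold. For sparse matrices, $\Lambda$ can be much smaller than $b\ell$.

\begin{remark}\label{rem:trunc}
By rescaling, any constant may replace $1$ in Assumption \ref{a:norm}. Rare large entries can be truncated. Suppose that the truncated kernel $k'$ satisfies $n^2\prob(k\ne k')+n^2\E(k-k')^2\le n^{-c}$. Then the two matrices agree w.h.p., $\|T-T'\|\le n^{-c/2}$, and $\|k_x-k'_x\|\le n^{-c/4}$ outside a set of $\mu$-measure at most $n^{-c/2}$. The sample avoids this set w.h.p., so it can be deleted from $\Omega$.
\end{remark}

\begin{remark}
Assumption \ref{a:orth} cannot be dropped. Let $\nu$ be uniform on $[n]$ and let $\sqrt n\,k$ be a symmetric Hadamard matrix. Then Assumption \ref{a:norm} holds and $\Lambda\to0$. However, the largest number of repetitions of a data point diverges, and hence so does $\|K\|$.
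\end{remark}

Call a bounded measurable $w:\Omega\to[0,\infty)$ \emph{admissible} if $w-T$ is positive and invertible. Define
\[
q_w(x)=\langle k_x,(w-T)^{-1}k_x\rangle,\qquad \zeta_w=w+q_w,
\]
\begin{equation}\label{eq:var}
\lambda^*=\inf_w\sup_x\zeta_w(x),\qquad \pi(z)=\sup_w\ \nu(\zeta_w\le z)^n,
\end{equation}
where $w$ ranges over admissible functions. The choice $w=2$ shows that $\lambda^*\le3$ and $\pi(3)=1$. We have $\pi(z)=1$ for $z>\lambda^*$. Below $\lambda^*$, $\pi(z)$ is bounded away from zero only if $\zeta_w\le z$ can be achieved outside a set of probability $O(1/n)$.

\subsection{Algorithm description}
Given a similarity function $h$ and a fixed integer $r$, the spectral method has three steps.
\begin{enumerate}
\item Form $B=\calH\big((h(X_i,X_j))_{i,j\le n}\big)$.
\item Compute its top $r$ unit eigenvectors $u_1,\dots,u_r$.
\item Cluster the rows of $(u_1,\dots,u_r)$.
\end{enumerate}
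We write $h(x,y)=k(x,y)+\sum_{a\le r}\phi_a(x)\phi_a(y)$ and regard the sum as the signal. The kernel $k$ need not be centered. A sequence of real functions $\phi$ is \emph{diffuse} if $\|\phi\|=O(1)$ and $\|\phi\indic_W\|\to0$ whenever $\mu(W)=O(1)$. For example, in a mixture model $X_i$ includes a hidden label, and $n^{-1/2}$ times any bounded function of the label is diffuse.

\section{Main results}
\begin{theorem}\label{thm:upper}
For every $\eps>0$ there is a constant $C_\eps$ such that, uniformly in $z$,
\[
\prob\big(\lambda_1(K)\le z+\eps+C_\eps\Lambda\big)\ge\pi(z)-o(1).
\]
In particular, w.h.p.\ $\lambda_1(K)\le\lambda^*+\eps+C_\eps\Lambda$ and $\|K\|\le4+C\Lambda$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Assume that $b\sqrt{\log n}\to0$. For every $\eps>0$, uniformly in $z$,
\[
\prob\big(\lambda_1(K)\le z\big)\le\pi(z+\eps)+o(1).
\]
Hence, if also $\Lambda\to0$, then $\pi(z-\eps)-o(1)\le\prob(\lambda_1(K)\le z)\le\pi(z+\eps)+o(1)$.
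\end{theorem}

Replacing $k$ by $-k$ gives the smallest eigenvalue. The next theorem describes the resolvent beyond the edge.

\begin{theorem}\label{thm:res}
For $\re z>\lambda^*$, the iteration $w\mapsto z-q_w$ started at $w=z$ converges uniformly on $\Omega$ to a solution of
\[
w_z(x)=z-\langle k_x,(w_z-T)^{-1}k_x\rangle .
\]
Assume that $b\sqrt{\log n}\to0$ and $\Lambda\to0$, and let $\phi,\psi$ be diffuse. Then
\[
\vec\psi^{\,\top}(z-K)^{-1}\vec\phi-\langle\psi,(w_z-T)^{-1}\phi\rangle\to0,
\qquad (z-K)^{-1}_{11}-\frac1{w_z(X_1)}\to0
\]
in probability, uniformly for $z-\lambda^*$ in compact subsets of the open right half-plane.
\end{theorem}

The variational problem is one-dimensional when all data points look alike. Call $k$ \emph{regular} if, for each fixed integer $j\ge0$, the oscillation of $x\mapsto\langle k_x,T^jk_x\rangle$ tends to zero. This holds whenever $k$ and $\nu$ are invariant under a transitive group.

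\begin{corollary}\label{cor:reg}
Assume that $k$ is regular, $b\sqrt{\log n}\to0$ and $\Lambda\to0$. Let $(t_a)$ be the eigenvalues of $T$. Then
\[
\lambda_1(K)=\inf_{w>\max(0,\,\sup_a t_a)}\Big\{w+\frac1n\sum_a\frac{t_a^2}{w-t_a}\Big\}+o_\prob(1).
\]
\end{corollary}

For example, let $X_1\in\R^m$ satisfy $\E X_1X_1^\top=I$ and $|X_1|^2=m$, with $m\asymp n$. Suppose only that $\prob(|X_1^\top X_2|>m/\ell^4)\le n^{-2-c}$. For $k(x,y)=x^\top y/\sqrt{nm}$, the operator $T$ has $m$ nonzero eigenvalues, all equal to $\sqrt{n/m}$. Remark \ref{rem:trunc} and Corollary \ref{cor:reg} give the Bai--Yin edge $\|\sum_iX_iX_i^\top\|=(1+o_\prob(1))(\sqrt n+\sqrt m)^2$.

\begin{corollary}\label{cor:spec}
Assume that $b\sqrt{\log n}\to0$, $\Lambda\to0$, and $\phi_1,\dots,\phi_r$ are diffuse. Put $V=(\vec\phi_1,\dots,\vec\phi_r)$ and
\[
M(z)=\big(\langle\phi_a,(w_z-T)^{-1}\phi_{a'}\rangle\big)_{a,a'\le r},\qquad z_j=\inf\{z>\lambda^*:\lambda_j(M(z))\le1\}.
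\]
Then $\max(\lambda_j(B),\lambda^*)=z_j+o_\prob(1)$ for $j\le r$. If $z_j$ stays bounded away from $\lambda^*$ and from the other $z_i$, then
\[
V^\top u_j=\pm\big(-y^\top M'(z_j)y\big)^{-1/2}\,y+o_\prob(1),
\]
where $y$ is a unit vector with $M(z_j)y=y$.
\end{corollary}

Finally, let $A$ be the $n\times n_2$ adjacency matrix of a BiSBM with i.i.d.\ row labels and arbitrary fixed column labels. Given the labels, the entries are independent Bernoulli variables with means $P_{il}\le p$. Put $D=nn_2p^2$.

\begin{corollary}\label{cor:bip}
Assume that $D\ge c\log n$ and $\log(n_2/n)\ge c\sqrt{\log n}$ for a fixed $c>0$.
\begin{enumerate}
\item For every $\eps>0$, w.h.p.\ $\|\calH((A-P)(A-P)^\top)\|\le(2+\eps)\sqrt D+C_{\eps,c}\sqrt{\log n}$.
\item Let $P_{il}=p_0(1+\kappa\sigma_i\sigma'_l)$ with labels $\sigma_i,\sigma'_l\in\{\pm1\}$, and let $p=p_0(1+\kappa)$. Suppose that $p\to0$, $D/\log n\to\infty$ and $\kappa^2\sqrt D\to\theta\in(0,\infty)$. Then the norm in part 1 is $(2+o_\prob(1))\sqrt D$. The top unit eigenvector $u$ of $\calH\big((A-p_0\indic\indic^\top)(A-p_0\indic\indic^\top)^\top\big)$ satisfies
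\[
(u^\top\sigma)^2/n\to\max(0,\,1-\theta^{-2})\quad\text{in probability.}
\]
\end{enumerate}
\end{corollary}

The threshold $\theta=1$ has the same form as the detection threshold found in \cite{fp} for fixed $\kappa$.

\begin{remark}
If $np\to0$, part 1 also bounds $\|\calH(AA^\top)-\calH(PP^\top)\|$, because $\E\|(A-P)P^\top\|_F^2\le npD$. Theorem 1 of \cite{braun} states the bound $O(\sqrt D)$ for this norm whenever $n_2\gtrsim n\log^2n$. That range is too wide. Take $P_{il}=p$, $n_2=n\ell^2$, $D=\ell$ and $j=\lfloor\ell/(2\log\ell)\rfloor$. A column has $j$ ones with probability at least $(np/j)^j(1-p)^n\ge n^{-3/4-o(1)}$, so w.h.p.\ some column does. Testing on its support shows that the norm is at least $(j-1)(1-n_2p^2)\gg\sqrt D$. The same argument applies whenever $\log(n_2/n)=o(\sqrt{\log n})$. So our condition on $n_2/n$ is the right one at $D\asymp\log n$.
\end{remark}

\section{Proof of Theorem \ref{thm:upper}}
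We regard the top eigenvector as a function of the data. After freezing a few variables and smoothing the others, we expand this function into components that each involve about $\log n$ data points. On each component, the quadratic form is bounded by that of a small matrix with diagonal $\zeta_w$.

Fix $\eps\in(0,1)$. Consider any sequence $z\in[0,3]$ and any sequence of admissible functions $w$, and put $\Omega'=\{\zeta_w\le z\}$. Let $\lambda=z+6\eps+C_\eps\Lambda$, where $C_\eps$ is chosen in Step 4. It suffices to show that
\[
\prob\big(X_1,\dots,X_n\in\Omega',\ \lambda_1(K)>\lambda+\eps\big)\to0 .
\]
Suppose that this probability is at least a fixed $2\delta>0$ along a subsequence. Then $\omega:=\nu(\Omega')\to1$. Replace $w$ by $w+\eps$ and keep $\Omega'$ unchanged. Now $\|(w-T)^{-1}\|\le1/\eps$, and $\zeta_w\le z+\eps$ on $\Omega'$. Put
\[
Q(x,y)=\langle k_x,(w-T)^{-1}k_y\rangle,\qquad\text{so that }|Q|\le1/\eps .
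\]

\paragraph{Step 1. Bad configurations are rare.}
Call a tuple $x=(x_1,\dots,x_a)$ \emph{bad} if it contains at most $\ell$ points whose hollowed kernel matrix has norm greater than $\Lambda$, or if $|Q(x_i,x_j)|>2\ell^{-3/2}/\eps$ for some $i\ne j$.

\begin{lemma}\label{lem:cert}
There are symmetric functions $\psi_j:\Omega^j\to[0,\infty)$ such that $\sum_{\emptyset\ne U\subset[a]}\psi_{|U|}(x_U)\ge1$ for every bad tuple, and
\[
\sum_{j\ge1}20^j\binom nj\E\psi_j(X_1,\dots,X_j)=O(\ell^{-3}).
\]
\end{lemma}
\begin{proof}
Let $\chi:\Omega^N\to\{0,1\}$ be the indicator of $\max_{|S|\le\ell}\|\tilde K_{SS}\|\le\Lambda$. Write its Hoeffding decomposition as $\chi(x)=\sum_U\chi_{|U|}(x_U)$, with the components defined pointwise by integration. Then $\chi_0\ge1/2$ and $\sum_j\binom Nj\E\chi_j^2\le1$.

Suppose that $a\le\ell$ and that the matrix of $(x_1,\dots,x_a)$ has norm greater than $\Lambda$. Then $\chi(x_1,\dots,x_a,\cdot)=0$, and integrating the other variables gives $\sum_{U\subset[a]}\chi_{|U|}(x_U)=0$. Since $\sum_{\emptyset\neq U\subset[a]}\ell^{-|U|}\le2$, the Cauchy--Schwarz inequality gives
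\[
\tfrac14\le\chi_0^2\le2\sum_{\emptyset\ne U\subset[a]}\ell^{|U|}\chi_{|U|}(x_U)^2 .
\]
So $\psi_j=8\ell^j\chi_j^2$ handles the first kind of bad tuple. As $\binom nj\le\ell^{-4j}\binom Nj$, its weighted sum is $O(\ell^{-3})$.

For the second kind, put $\eta=\ell^{-3/2}$ and $d(x)=\nu\{y:|G(x,y)|>\eta^2\}$. Fix $x$ and a sign, and let
\[
W=\{y:\pm\eps Q(x,y)>2\eta,\ d(y)\le d(x)\}.
\]
The vector $\eps(w-T)^{-1}k_x$ has norm at most one. Therefore
\[
4\eta^2\nu(W)^2\le\Big\|\int_Wk_y\,d\nu(y)\Big\|^2=\iint_{W^2}G\,d\nu\,d\nu\le\eta^2\nu(W)^2+\nu(W)d(x),
\]
so $\nu(W)\le d(x)/(3\eta^2)$. Integrate over $x$, and use the symmetry of $Q$ and Assumption \ref{a:orth}. This gives
\[
\prob\big(|Q(X_1,X_2)|>2\eta/\eps\big)\le2\ell^3n^{-2-c_0}.
\]
Adding the indicator of this event to $\psi_2$ completes the proof.
\end{proof}

For the rest of this section, $X_1,\dots,X_n$ are i.i.d.\ with law $\nu'=\nu(\cdot\mid\Omega')\le2\nu$. Define
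\[
Z(x)=\sum_{\emptyset\ne U\subset[n]}\ \sum_{U'\subset U}9^{|U\setminus U'|}\,\E\psi_{|U|}(x_{U'},X_{U\setminus U'}).
\]
Lemma \ref{lem:cert} gives $\E Z(X)=O(\ell^{-3})$. Hence, for large $n$ in the subsequence, the event
\[
\mathcal E=\{x\in\Omega'^{\,n}:\lambda_1(K(x))>\lambda+\eps,\ Z(x)\le\ell^{-5/2}\}
\]
has probability at least $\delta$.

\paragraph{Step 2. Localization.}
We use functions $f(x,t)\in\R^n$ of the data and of an auxiliary variable $t\ge0$. In this section,
\[
|f(x)|^2=\int_0^\infty\sum_if_i(x,t)^2\,dt,\qquad\|f\|^2=\E|f(X)|^2,
\]
and $(\cdot,\cdot)$ is the inner product of this last norm. Let $\E_j$ integrate out $X_j$. Define commuting orthogonal projections by
\[
(\sE_jf)_i=\indic_{i\ne j}\,\E_jf_i,\qquad \sD_j=I-\sE_j ,
\]
and write $\sE_U,\sD_U$ for their products over $j\in U$.

When the variables in a set $S$ are frozen, a function of the remaining variables has the orthogonal decomposition
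\[
f=\sum_{J\subset S^c}f_J,\qquad f_J=\sD_J\,\sE_{S^c\setminus J}f .
\]
The component $f_J$ depends only on $X_J$ and $t$. Its coordinates outside $S\cup J$ vanish, and $\E_j(f_J)_i=0$ for $j\in J\setminus\{i\}$.

Fix $\rho\in[1/2,1)$, depending only on $\eps$, with $(\rho+\rho^{-1})^2\le4(1+\eps)$. The operator $\Gamma_S=\prod_{j\notin S}(\sE_j+\rho\sD_j)$ multiplies $f_J$ by $\rho^{|J|}$.

\begin{lemma}\label{lem:loc}
There exist $x\in\mathcal E$, $S\subset[n]$ and a function $f$ of $(X_{S^c},t)$ with $\|f\|=1$ such that the following hold when $X_S$ is frozen at $x_S$.
\begin{enumerate}
\item $\lambda\le(\Gamma_Sf,\,K\Gamma_S^{-1}f)$.
\item $\sum_{J\supset U}\E[\psi(X_U)|f_J|^2]\le9^{|U|}\,\E\psi(X_U)$ for all $U\subset S^c$ and all measurable $\psi\ge0$.
\item $4^{|S|}\sum_J\rho^{-2|J|}\|f_J\|^2\le n^3/(\rho^2\delta^2\eps)$.
\end{enumerate}
\end{lemma}
\begin{proof}
On $\mathcal E$, let $v(x)$ be a measurable unit top eigenvector and put $s(x)=\lambda_1(K(x))-\lambda\in[\eps,n]$. Some coordinate $i$ satisfies $\E[|v_i|\indic_{\mathcal E}]\ge\delta/n$. Choose the sign of $v$ so that $v_i\ge0$, and set
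\[
g(x,t)=\indic_{\mathcal E}(x)\sqrt{2s(x)}\,e^{-s(x)t}\,v(x).
\]
Then $|g(x)|\le1$ and $(K-\lambda)g=-\partial_tg$.

For a partial assignment $x_S$, let $g^{x_S}$ be the restriction of $g$ and put $\alpha(x_S)=\|\Gamma_Sg^{x_S}\|$. We have $\E\Gamma_\emptyset g=\rho\,\E g$. Pair the $i$th coordinate with the unit function $\sqrt{2\eps}\,e^{-\eps t}$. Since $2\sqrt{s\eps}/(s+\eps)\ge\sqrt{\eps/n}$, we obtain
\[
\alpha(\emptyset)\ge\rho\delta\sqrt\eps\,n^{-3/2}.
\]

Start from the empty assignment. As long as some nonempty $U'\subset S^c$ and some $y_{U'}$ satisfy $\alpha(x_S,y_{U'})>2^{|U'|}\alpha(x_S)$, add $y_{U'}$ to the assignment. The process stops after at most $n$ steps, and then
\begin{equation}\label{eq:stop}
\alpha(x_S)\ge2^{|S|}\alpha(\emptyset),\qquad\alpha(x_S,y_{U'})\le2^{|U'|}\alpha(x_S)\quad\text{for all }U'\subset S^c\text{ and all }y_{U'}.
\end{equation}
Since $\alpha(x_S)>0$, the assignment $x_S$ extends to a point $x\in\mathcal E$. Put $\bar g=\Gamma_Sg^{x_S}$ and $f=\bar g/\|\bar g\|$. Part 3 follows from \eqref{eq:stop} and $\|\Gamma_S^{-1}\bar g\|\le1$.

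For part 1, note that $g$ and $\partial_tg$ decay exponentially in $t$, uniformly in $x$. So $\partial_t$ commutes with the self-adjoint operator $\Gamma_S$, and
\[
(\Gamma_S\bar g,K\Gamma_S^{-1}\bar g)-\lambda\|\bar g\|^2=-(\Gamma_S\bar g,\partial_tg^{x_S})=-(\bar g,\partial_t\bar g)=\tfrac12\E\sum_i\bar g_i(X,0)^2\ge0 .
\]

For part 2, expand
\[
\sD_U\bar g=\rho^{|U|}\sum_{U'\subset U}(-1)^{|U\setminus U'|}\,\Gamma_{S\cup U}\,\sE_{U\setminus U'}\,g^{x_S}.
\]
Fix $X_U=y_U$. Up to sign, the term indexed by $U'$ equals $\sE_{U\setminus U'}\Gamma_{S\cup U'}\,g^{x_S,y_{U'}}$. By \eqref{eq:stop}, its norm in the remaining variables is at most $2^{|U'|}\|\bar g\|$. Summing over $U'$ gives
\[
\E\big[|\sD_Uf|^2\mid X_U=y_U\big]\le9^{|U|}.
\]
Finally, $\sD_Uf=\sum_{J\supset U}f_J$, and these terms remain orthogonal conditionally on $X_U$.
\end{proof}

\paragraph{Step 3. Reduction to small matrices.}
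In this step, every expectation includes integration over $t$. We have
\[
(\Gamma_Sf,K\Gamma_S^{-1}f)=\sum_{i\ne j}\sum_{J,J'}\rho^{|J|-|J'|}\,\E\big[(f_J)_i\,k(X_i,X_j)\,(f_{J'})_j\big].
\]
A term vanishes unless $i\in S\cup J$, $j\in S\cup J'$, and $J$ and $J'$ agree outside $\{i,j\}$. Four cases remain:
\begin{itemize}
\item $J=J'$, with weight $1$;
\item $J'=J\cup\{j\}$ with $j\notin S\cup J$, with weight $\rho^{-1}$;
\item $J=J'\cup\{i\}$ with $i\notin S\cup J'$, with weight $\rho$;
\item $J=I\cup\{i\}$ and $J'=I\cup\{j\}$ with $i,j\notin S\cup I$, with weight $1$.
\end{itemize}
For fixed $(X_J,t)$ and $j\notin S\cup J$, let $F_{J,j}$ be $(f_{J\cup\{j\}})_j$ viewed as a function of $X_j$ and extended by zero outside $\Omega'$. Define two elements of $L^2(\mu)$ by
\[
F_J=\frac1{n\omega}\sum_{j\notin S\cup J}F_{J,j},\qquad Y_J=\sum_{i\in S\cup J}(f_J)_i\,k_{X_i}.
\]
Since $\mu=n\omega\nu'$ on $\Omega'$, the four cases add up to
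\begin{equation}\label{eq:identity}
(\Gamma_Sf,K\Gamma_S^{-1}f)=\sum_J\E\Big[f_J^\top Kf_J+(\rho+\rho^{-1})\langle Y_J,F_J\rangle+\langle F_J,TF_J\rangle\Big]+O(1/n).
\end{equation}
The error comes from the terms with $i=j$, which $\langle F_J,TF_J\rangle$ includes and the fourth case does not. Their total is at most $(n\omega)^{-1}\|T\|\|f\|^2$ in absolute value.

Completing the square with respect to $w-T$ gives
\[
(\rho+\rho^{-1})\langle Y_J,F_J\rangle+\langle F_J,TF_J\rangle\le(1+\eps)\langle Y_J,(w-T)^{-1}Y_J\rangle+\langle F_J,wF_J\rangle .
\]
The first inner product on the right is $f_J^\top Qf_J$, where $Q$ now denotes the matrix $(Q(X_i,X_j))$. For the second, Cauchy--Schwarz and the substitution $J\cup\{j\}\to J$ give
\[
\sum_J\E\langle F_J,wF_J\rangle\le\frac1\omega\sum_J\sum_{j\notin S\cup J}\E\int wF_{J,j}^2\,d\nu'=\frac1\omega\sum_J\E\sum_{j\in J}w(X_j)(f_J)_j^2 .
\]
For large $n$ we have $1/\omega\le1+\eps$. Also $w\ge0$ and $w(X_j)+Q_{jj}=\zeta_w(X_j)\le z+\eps$. Put $L=K+(1+\eps)\calH(Q)$. Then part 1 of Lemma \ref{lem:loc} and \eqref{eq:identity} give
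\begin{equation}\label{eq:small}
\lambda\le(1+\eps)(z+\eps)+\sum_J\E\big[f_J^\top Lf_J\big]+o(1).
\end{equation}

\paragraph{Step 4. Conclusion.}
Let $\prob_f$ be the probability law of $(J,X_J)$ with density $|f_J|^2$ with respect to $\nu'^{\otimes J}$. Put $\tau=S\cup J$ and $a=|\tau|$. Since $f_J$ is supported on $\tau$, the sum in \eqref{eq:small} is at most $\E_f\|L_{\tau\tau}\|$.

Part 3 of Lemma \ref{lem:loc} gives $\E_f\rho^{-2a}\le n^4$ for large $n$. Hence $\E_fa^2\le C'_\eps\ell^2$, where $C'_\eps$ depends only on $\eps$. Lemma \ref{lem:cert} and part 2 of Lemma \ref{lem:loc} give
\[
\prob_f\big((x_S,X_J)\text{ is bad}\big)\le\sum_{U\ne\emptyset}9^{|U\setminus S|}\,\E\psi_{|U|}(x_{U\cap S},X_{U\setminus S})\le Z(x)\le\ell^{-5/2}.
\]
We always have $\|L_{\tau\tau}\|\le3a/\eps$. By Cauchy--Schwarz, bad tuples contribute $O(\ell\cdot\ell^{-5/4})=o(1)$.

If the tuple is not bad, split it into at most $1+3a/\ell$ groups of size at most $\ell/2$. Every corresponding block of $K_{\tau\tau}$ has norm at most $\Lambda$. Thus
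\[
\|L_{\tau\tau}\|\le(1+3a/\ell)\Lambda+4a\ell^{-3/2}/\eps .
\]
With $C_\eps=1+3\sqrt{C'_\eps}$, inequality \eqref{eq:small} becomes $\lambda\le z+5\eps+C_\eps\Lambda+o(1)$. This contradicts the definition of $\lambda$. The bound on $\|K\|$ follows by applying the result to $k$ and $-k$. \qed

\section{Resolvent analysis of the spectral method}
The data again have law $\nu$, and we assume that $b\sqrt{\log n}\to0$. Statements that are uniform in $x\in\Omega$ are proved by considering an arbitrary sequence $x=x_n$.

\subsection{Notations and preliminary results}
Diffuse sequences form a vector space. It is stable under multiplication by uniformly bounded functions and under perturbations of norm $o(1)$. It contains $k_x$, since $b\to0$. It also contains $T\phi$ whenever $\|\phi\|=O(1)$, because Assumption \ref{a:orth} gives
\[
\|\indic_WT\|^4\le\iint_{W^2}G^2\,d\mu\,d\mu\le\mu(W)^2\ell^{-6}+n^{-c_0}.
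\]
If $\phi$ is diffuse, then $\|\phi\indic_{|\phi|>t}\|\to0$ for every fixed $t>0$. So $\phi$ is within $o(1)$ in $L^2$ of a function with supremum norm $o(1)$. In particular, $|\vec\phi|^2=\|\phi\|^2+o_\prob(1)$ and $\max_i|\phi(X_i)|=o_\prob(1)$.

Let $\xi$ be a bounded complex sequence with fixed imaginary part $\gamma>0$. Put $R=(\xi-K)^{-1}$. Let $R^{(j)}$ be the resolvent of $K$ with row and column $j$ removed, padded with zeros. Both have norm at most $1/\gamma$. The Schur complement formulas read
\begin{equation}\label{eq:schur}
\frac1{R_{jj}}=\xi-K_{j:}R^{(j)}K_{:j},\qquad\frac{(R\vec\phi)_j}{R_{jj}}=\phi(X_j)+K_{j:}R^{(j)}\vec\phi,\qquad R-R^{(j)}=\frac{R_{:j}R_{j:}}{R_{jj}} .
\end{equation}
Define an operator $\sR$ on $L^2(\mu)$ and a function $\hat w$ by
\[
\langle\psi,\sR\phi\rangle=\E\,\vec\psi^{\,\top}R\vec\phi,\qquad \hat w(x)=\xi-\langle k_x,\sR k_x\rangle .
\]
Then $\|\sR\|\le1/\gamma$, $\im\hat w\ge\gamma$, and $(\sR\phi)(x)=\E[(R\vec\phi)_n\mid X_n=x]$.

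\begin{lemma}\label{lem:conc}
For diffuse $\phi,\psi$, we have $\vec\psi^{\,\top}R\vec\phi-\langle\psi,\sR\phi\rangle\to0$ in probability. If $\|\phi\|=O(1)$ and $\|\phi\|_\infty\to0$, the variances of $\vec\phi^{\,\top}R\vec\phi$ and $\vec\phi^{\,\top}R^{(n)}\vec\phi$ tend to zero.
\end{lemma}
\begin{proof}
By truncation and polarization, it suffices to prove the second statement. We treat $R$; the proof for $R^{(n)}$ is the same.

Let $\hat G(y,y')=\sum_{i<n}k(y,X_i)k(y',X_i)$. Its terms are bounded by $b^2$ and its variance is at most $b^2$. Fix $\eta\in(0,1)$. Since $b^2\log n\to0$, Bernstein's inequality shows that $\prob(|\hat G(y,y')-G(y,y')|>\eta^2/2)$ decays faster than any power of $n$, uniformly in $y,y'$. Together with $|\hat G|\le n$ and Assumption \ref{a:orth}, this gives $\E\Xi\to0$, where
\[
\Xi=\iint|\hat G|\indic_{|\hat G|>\eta^2}\,d\mu\,d\mu .
\]
The case $y=y'$ also shows that $\max_j|K_{j:}|$ has bounded moments of every order.

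Let $v\in\R^{n-1}$ depend only on $X_1,\dots,X_{n-1}$, with $|v|\le1$. Put $W=\{y:\sum_{i<n}k(y,X_i)v_i>2\eta\}$. Then
\[
4\eta^2\mu(W)^2\le\iint_{W^2}\hat G\,d\mu\,d\mu\le\eta^2\mu(W)^2+\Xi,
\]
so $n\prob(X_n\in W)=\E\mu(W)\to0$.

Let $v^{(j)}$ be $R^{(j)}\vec\phi$ normalized to unit length (or zero). Apply the last bound to its real and imaginary parts, with both signs. A union bound over $j$ shows that $\Theta=\max_j|K_{j:}v^{(j)}|$ tends to zero in probability, and hence in $L^4$. By the Efron--Stein inequality and \eqref{eq:schur},
\[
\operatorname{Var}(\vec\phi^{\,\top}R\vec\phi)\le\E\sum_j|(R\vec\phi)_j|^2\,\big|\phi(X_j)+K_{j:}R^{(j)}\vec\phi\big|^2\le\gamma^{-2}\,\E\Big[|\vec\phi|^2\big(\|\phi\|_\infty+\gamma^{-1}|\vec\phi|\Theta\big)^2\Big].
\]
This tends to zero, since $|\vec\phi|$ has bounded moments.
\end{proof}

\begin{lemma}\label{lem:dyson}
We have $\sup_x\E\big[|R_{nn}^{-1}-\hat w(x)|^2\mid X_n=x\big]\to0$ and $\|\sR-(\hat w-T)^{-1}\|\to0$.
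\end{lemma}
\begin{proof}
Define $\sR'$ like $\sR$, with $R^{(n)}$ in place of $R$. By \eqref{eq:schur}, $|R_{jj}^{-1}|\le|\xi|+nb^2/\gamma$. Averaging the last identity in \eqref{eq:schur} over $j$ gives
\[
\|\sR-\sR'\|\le\gamma^{-2}\big(|\xi|/n+b^2/\gamma\big)\to0 .
\]
The first claim now follows from the first identity and Lemma \ref{lem:conc} with $\phi=k_x$.

For any $\phi\in L^2(\mu)$, take the expectation of the second identity given $X_n=x$. This gives
\[
\hat w(x)(\sR\phi)(x)+\E\big[(R_{nn}^{-1}-\hat w(x))(R\vec\phi)_n\mid X_n=x\big]=\phi(x)+(T\sR'\phi)(x).
\]
By Cauchy--Schwarz and the first claim, the second term has $L^2(\mu)$ norm at most $o(1)(\E|R\vec\phi|^2)^{1/2}=o(1)\|\phi\|$. Hence $\|(\hat w-T)\sR-I\|\to0$. Finally, $\|(\hat w-T)^{-1}\|\le1/\gamma$ because $\im\hat w\ge\gamma$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lower}
Since $K$ has trace zero and $\pi(3)=1$, it suffices to consider a sequence $z\in[0,3]$. Let $\mathcal A=\{\lambda_1(K)\le z\}$. Passing to a subsequence, we may assume that $\prob(\mathcal A)\ge\delta>0$. Fix $\eps\in(0,1)$, and take $\gamma=\eps^5/16$ and $\xi=z+\eps+i\gamma$. We will show that
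\[
w=\max(\re\hat w,\ \eps/2)
\]
is admissible and satisfies $\zeta_w\le z+2\eps$ outside $\Omega_0=\{\re\hat w<\eps/2\}$.

On $\mathcal A$ we have $\|R\|\le1/\eps$, $\re R\succeq0$ and $\|\im R\|\le\gamma/\eps^2$. Because $\prob(\mathcal A)\ge\delta$, Lemma \ref{lem:conc} transfers these bounds to $\sR$. For diffuse $\phi,\psi$,
\begin{equation}\label{eq:transfer}
|\langle\psi,\sR\phi\rangle|\le\frac{\|\phi\|\|\psi\|}\eps+o(1),\qquad\re\langle\phi,\sR\phi\rangle\ge-o(1),\qquad\|\im\hat w\|_\infty\le\frac{2\gamma}{\eps^2}+o(1).
\end{equation}

\paragraph{Step 1. The sample avoids $\Omega_0$ on $\mathcal A$.}
The vector $y=R_{:j}/R_{jj}$ has $y_j=1$ and satisfies $R_{jj}^{-1}=y^*(\xi-K)y$. So $\re R_{jj}^{-1}\ge\eps$ on $\mathcal A$. Lemma \ref{lem:dyson} then gives $\prob(\mathcal A,\,X_j\in\Omega_0)=o(1)\nu(\Omega_0)$.

Fix $t>0$ and put $m=\min(n,\lceil t/\nu(\Omega_0)\rceil)$. The probability that $\mathcal A$ holds and $X_j\in\Omega_0$ for some $j\le m$ is $o(1)$. If $m<n$, the probability that the first $m$ points all miss $\Omega_0$ is at most $e^{-t}$. Since $t$ is arbitrary,
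\begin{equation}\label{eq:avoid}
\prob(\mathcal A)\le(1-\nu(\Omega_0))^n+o(1).
\end{equation}
In particular, $\mu(\Omega_0)=O(1)$. So every diffuse $\phi$ satisfies $(w-T)\phi=(\hat w-T)\phi-i(\im\hat w)\phi+o(1)$ in $L^2$. Lemma \ref{lem:dyson} and \eqref{eq:transfer} give, for diffuse $\phi,\psi$,
\begin{equation}\label{eq:inverse}
\big|\langle\psi,\sR(w-T)\phi\rangle-\langle\psi,\phi\rangle\big|\le\frac{\eps^2}8\|\phi\|\|\psi\|+o(1).
\end{equation}

\paragraph{Step 2. We have $w-T\succeq\eps/4$ for large $n$.}
Otherwise, along a subsequence, the bottom $s$ of its spectrum lies in $[-1,\eps/4]$. Choose a unit $\phi$ with $(w-T)\phi=s\phi+o(1)$. Since $w-s\ge\eps/4$, the function $\phi=(w-s)^{-1}T\phi+o(1)$ is diffuse. By \eqref{eq:inverse}, $s\re\langle\phi,\sR\phi\rangle\ge7/8-o(1)$. By \eqref{eq:transfer}, the same quantity is at most $1/4+o(1)$. This is a contradiction.

\paragraph{Step 3. The bound on $\zeta_w$.}
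The function $\phi=(w-T)^{-1}k_x$ has norm at most $4/\eps$. It is diffuse, because $\phi=(k_x+T\phi)/w$. Apply \eqref{eq:inverse} with $\psi=k_x$. Uniformly in $x$,
\[
q_w(x)\le\re\langle k_x,\sR k_x\rangle+\eps/2+o(1)=z+3\eps/2-\re\hat w(x)+o(1).
\]
Hence $\zeta_w\le z+2\eps$ outside $\Omega_0$ for large $n$. With \eqref{eq:avoid}, this gives $\prob(\mathcal A)\le\pi(z+2\eps)+o(1)$. The two-sided statement follows from Theorem \ref{thm:upper}. \qed

\subsection{Proof of Theorem \ref{thm:res}}
Let $w_0$ be admissible with $\sup\zeta_{w_0}\le z_0<\re z$, and put $s=\re z-z_0$. Let $w$ be a bounded complex function with $\re w\ge w_0+s$. Then $\|(w-T)^{-1}\|\le1/s$. With $\phi=(w-T)^{-1}k_x$, Cauchy--Schwarz gives
\[
|q_w(x)|^2\le q_{w_0}(x)\,\langle\bar\phi,(w_0-T)\phi\rangle\le q_{w_0}(x)\re\langle\bar\phi,k_x\rangle\le q_{w_0}(x)\,|q_w(x)| .
\]
So $|q_w|\le q_{w_0}\le z_0-w_0$, and therefore $\re(z-q_w)\ge w_0+s$. The starting point $w=z$ satisfies the same inequality. Thus the iterates are analytic and locally uniformly bounded on $\{\re z>\lambda^*\}$, as maps into the bounded functions on $\Omega$.

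If $\im z\ge2$, the iteration preserves $\{\im w\ge2\}$. By the resolvent identity, it contracts the supremum norm there by a factor $1/4$. Vitali's theorem now gives convergence on the whole half-plane. The limit $w_z$ is analytic, and both $\|(w_z-T)^{-1}\|$ and $\|1/w_z\|_\infty$ are at most $1/(\re z-\lambda^*)$.

For $\im\xi\ge2$, Lemma \ref{lem:dyson} shows that $\hat w=\xi-q_{\hat w}+o(1)$ uniformly on $\Omega$. By contraction, $\|\hat w-w_\xi\|_\infty\to0$. Lemmas \ref{lem:conc} and \ref{lem:dyson} then give both limits at such points.

By Theorem \ref{thm:upper}, for each $\eps>0$ the two differences are w.h.p.\ analytic and bounded by a constant on $\{\re z>\lambda^*+\eps\}$. By Montel's theorem and the identity theorem, such a function is uniformly small on a given compact set once it is small enough at finitely many suitable points with $\im z\ge2$. This proves the uniform convergence. \qed

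\subsection{Proof of Corollary \ref{cor:reg}}
Let $\lambda_0$ be the infimum in the statement. For a constant $w$, the expression being minimized equals $\int\zeta_w\,d\nu$. Suppose that $w$ is a bounded sequence of real or complex constants at distance at least a fixed $\eps$ from the spectrum of $T$. Regularity and polynomial approximation show that $q_w$ has oscillation $o(1)$. Adding $\eps$ to a near-minimizer therefore gives $\lambda^*\le\lambda_0+o(1)$, and Theorem \ref{thm:upper} gives the upper bound.

For $\im\xi\ge2$, each iterate of $w\mapsto\xi-q_w$ started at $\xi$ has oscillation $o(1)$. By contraction, so does $\hat w$. The differences $\hat w(x)-\hat w(x')$ are analytic and locally bounded in $\xi$, so by Vitali's theorem the same holds for all $\im\xi>0$.

Suppose that $\prob(\lambda_1(K)\le z)\ge\delta$ for a sequence $z\in[0,3]$. The function $w$ of Section \ref{sec:lower} then has oscillation $o(1)$. It satisfies $w\ge\eps/2$ and $w-T\succeq\eps/4$, and $\zeta_w\le z+2\eps$ at some point. Replacing $w$ by its supremum gives $\lambda_0\le z+2\eps+o(1)$. \qed

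\subsection{Proof of Corollary \ref{cor:spec}}
We have $\|B-K-VV^\top\|=o_\prob(1)$. By the Weyl and Davis--Kahan inequalities, we may replace $B$ by $K+VV^\top$. For $z>\lambda_1(K)$, the number of eigenvalues of this matrix above $z$ equals the number of eigenvalues of $\hat M(z)=V^\top(z-K)^{-1}V$ above $1$. By Theorem \ref{thm:res}, $\hat M-M$ and its derivative tend to zero in probability, locally uniformly beyond $\lambda^*$.

For real $z>\lambda^*$, induction on the iteration gives $w_{z+\eps}\ge w_z+\eps$. Since $0\prec w_z-T\preceq z+1$, it follows that
\[
M(z+\eps)\preceq\Big(1+\frac\eps{z+1}\Big)^{-1}M(z).
\]
So the eigenvalues of $M$ cross $1$ with slope bounded away from zero. Since $z_j=O(1)$, the claim about $\lambda_j(B)$ follows.

If $z_j$ is separated as stated, the same inequality shows that $1$ is a simple eigenvalue of $M(z_j)$, bounded away from the others. Put $\lambda=\lambda_j(B)$ and $v=V^\top u_j$. Then $u_j=(\lambda-K)^{-1}Vv$, so $\hat M(\lambda)v=v$ and $-v^\top\hat M'(\lambda)v=1$. These two equations give the formula for $v$. \qed

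\subsection{Proof of Corollary \ref{cor:bip}}
Let $k$ be the kernel given by Lemma \ref{lem:bip} in the appendix. Since $\|T\|\to0$, the choice $w=1$ gives $\lambda^*\le2+o(1)$ for both $k$ and $-k$. Part 1 follows from Theorem \ref{thm:upper}.

In part 2, $\|k_x\|\to1$ uniformly, so $k$ is regular. Corollary \ref{cor:reg} and Theorem \ref{thm:upper} give $\lambda_1(K)\to2$ and $\lambda^*\to2$. Contraction and Vitali's theorem give $w_z\to(z+\sqrt{z^2-4})/2$.

After division by $\sqrt D$, the observed matrix is $K+VV^\top+o_\prob(1)$ with $V=\sqrt{\theta/n}\,\sigma$. Indeed, the cross terms have squared norm
\[
O\big(np^2\kappa^2|(A-P)\sigma'|^2/D\big)=O_\prob(\kappa^2np)=O_\prob\big(\sqrt{n/n_2}\big).
\]
Hence $M(z)\to2\theta/(z+\sqrt{z^2-4})$.

If $\theta>1$, Corollary \ref{cor:spec} gives $z_1\to\theta+1/\theta$ and $(V^\top u)^2\to\theta(1-\theta^{-2})$. If $\theta\le1$, the top eigenvalue $\lambda$ tends to $2$, and $(\lambda-K)u=VV^\top u+o_\prob(1)$. Applying $(z-K)^{-1}$ for a fixed $z>2$ gives $(V^\top u)^2|M'(z)|\le1+o_\prob(1)$. The limit of $|M'(z)|$ diverges as $z\downarrow2$, so $V^\top u\to0$. \qed

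\appendix
\section{Concentration inequalities for the BiSBM}
\begin{lemma}\label{lem:bip}
Under the assumptions of Corollary \ref{cor:bip}, the matrix $D^{-1/2}\calH((A-P)(A-P)^\top)$ agrees w.h.p.\ with the matrix $K$ of a kernel that satisfies Assumption \ref{a:orth} and
\[
\|T\|\to0,\qquad\sup_x\|k_x\|\le1+o(1),\qquad b\sqrt\ell+\Lambda\le C\sqrt{\ell/D}+o(1).
\]
In the setting of part 2, $\|k_x\|\to1$ uniformly.
\end{lemma}
\begin{proof}
A data point $x$ consists of a row and its label. Let $\tilde x$ be the row minus its mean given the label, and put $k^0(x,y)=\tilde x^\top\tilde y/\sqrt D$. The quantity $\beta=np/\sqrt D=\sqrt{n/n_2}$ is smaller than any negative power of $\ell$. We have $\E\tilde X\tilde X^\top=\operatorname{diag}(v_l)$ with $v_l\le p$. Therefore
\[
\|T^0\|\le\beta,\qquad G^0(x,y)=\frac nD\sum_lv_l\tilde x_l\tilde y_l .
\]

\paragraph{Truncation.}
Put $b_0=C(\sqrt{\ell/n}+\ell/\sqrt D)$. By Bernstein's inequality, the following hold with probability $1-O(n^{-20})$:
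\begin{itemize}
\item $|k^0(X_1,X_2)|\le b_0$ and $|G^0(X_1,X_2)|\le\beta b_0$;
\item the row of $X_1$ has at most $2n_2p$ ones;
\item $G^0(X_1,X_1)$ is within $o(1)$ of its mean given the label. This mean is at most $1$, and it tends to $1$ in part 2.
\end{itemize}
For two rows with at most $2n_2p$ ones each, centering changes the inner product by at most $5D/n$. If $D\le\ell^5$, two rows have $O(1)$ common ones with probability $1-O(n^{-20})$, since the expected number is at most $D/n$.

Let $k$ be $k^0$ truncated at level $C/\sqrt D$ if $D\le\ell^5$, and at level $b_0$ otherwise. As $\E(k^0)^4=O(1)$, we have $\E(k-k^0)^2=O(n^{-10})$. Delete the points that violate one of the last two items or have $\|k_x-k^0_x\|>1/n$. They have probability $O(n^{-7})$. W.h.p., these changes do not affect a sample of size $N$. All claims follow except the bound on $\Lambda$. If $D>\ell^5$, that bound is $\Lambda\le\ell b_0\to0$.

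\paragraph{Control of $\Lambda$ when $D\le\ell^5$.}
Consider a sample of $N$ rows. The expected number of columns with at least $j$ ones is at most $n_2(Np)^j=nD\ell^8(Np)^{j-2}$, and $Np\le e^{-c'\sqrt\ell}$ for some $c'>0$. So w.h.p.\ every column has at most $C\sqrt\ell$ ones.

For a set $U$ of at most $\ell$ rows, put $W_U=\sum_l(\sum_{i\in U}A_{il}-1)_+$. Since $\ell p\sqrt n\to0$,
\[
\E\,n^{W_U/2}\le(1+2\ell^2p^2\sqrt n)^{n_2}\le2 .
\]
Thus $\prob(W_U>6|U|)\le2n^{-3|U|}$, and w.h.p.\ $W_U\le6|U|$ for all such $U$. Each nonempty $U$ then contains a row that shares at most $12$ columns with the other rows of $U$. Consequently, any set $S$ of at most $\ell$ rows can be ordered so that each row shares at most $12$ columns with earlier rows.

Write $A_{S:}=A'+A''$, where $A'$ keeps only the first one in each column. The matrix $A'A'^\top$ is diagonal. The matrix $A''$ has row sums at most $12$ and column sums at most $C\sqrt\ell$, so $\|A''\|^2\le12C\sqrt\ell$. The matrix $A''A'^\top$ has row sums at most $12$, so its Frobenius norm is at most $12\sqrt\ell$. Hence $\|\calH(A_{S:}A_{S:}^\top)\|=O(\sqrt\ell)$. Centering changes this norm by at most $5\ell D/n=o(1)$. Therefore $\Lambda\le C\sqrt{\ell/D}$.
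\end{proof}

\end{document}
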